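# Value-Driven Deletions: High-Confidence Return Guarantees for Learned Policies without a Union Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust MDPs guarantee the return of a policy using the same data that produced it. They pay for this reuse with ambiguity sets that grow with the numbers of states and actions. We replace these sets by a random sequence of datasets, obtained by deleting recorded trajectories at rates given by their leave-one-out values. The average leave-one-out estimate along the sequence, minus $\log(1/\delta)/T$ for a sequence of duration $T$, is a $1-\delta$ lower bound on the return of a mixture of the policies learned along the way. This holds for every learning algorithm and every finite MDP with known bounded rewards. It requires independent samples for each state-action pair and Poisson sample sizes, possibly capped, which can be arranged by discarding samples. For a suitable $T$, the expected slack is at most twice the Chernoff bound on the true, unknown leave-one-out error. We derive an explicit rate and a polynomial-time implementation for soft value iteration in finite-horizon MDPs. On a family of problems with about $N$ samples, the method loses $O(N^{-1/2})$ of the learner's return, while a held-out test loses $\Omega(N^{-1/3})$ and per-pair confidence sets lose a constant.

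## 1 Introduction

A policy learned from a small dataset usually looks better on that dataset than it really is. Before deploying it, one would like a lower bound on its return that holds with a prescribed confidence.

Robust MDPs (RMDPs) obtain such a bound by evaluating the policy against the worst model in an ambiguity set [1, 2]. Russel, Behzadian and Petrik [3] ask which sets give the highest guarantee, and show that weights driven by the value function improve it substantially. They also point out a circularity: the best set depends on the solution, which depends on the set. In the frequentist setting, the solution also depends on the very samples that are supposed to certify it.

Existing finite-sample frequentist methods deal with this dependence in three main ways.

- **Protect all state-action pairs at once.** This costs a union bound or a dimension-dependent radius [3–6].
- **Evaluate on a test set** [7]. This takes data away from the learner.
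- **Use cross-validation or a debiasing formula.** The guarantee then rests on assumptions about the learner, such as stability [8, 9].

Bayesian constructions [10, 11] avoid the issue, but their guarantees are relative to a prior.

Our main contribution is a method that needs no union bound, no test set and no assumption on the learner. We assume known rewards and independent samples for each state-action pair, with possibly capped Poisson sample sizes. The method certifies a mixture of policies trained on subsets of the data. We prove three things.

1. The guarantee is valid for every learner, MDP and sample size (Theorem 3.1).
2. Whenever the leave-one-out estimate is accurate, for whatever reason, the guarantee is comparably tight for a suitable value of one size parameter (Theorem 4.1).
3. The slack has an explicit bound for soft value iteration in finite-horizon MDPs (Theorem 4.3). In a concrete problem, the loss is polynomially smaller than that of a test set or an RMDP (Theorem 5.1).

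Several ingredients come from earlier work. Deleting a few points to control an upper tail is the deletion method of Rödl and Ruciński, developed by Janson and Ruciński [12]. It treats a fixed counting function, which corresponds to a fixed policy. Aden-Ali et al. [13] turn leave-one-out bounds that hold for all samples into high-probability bounds for an aggregate of predictors. Trajectories assembled from recorded transitions appear in [14]. Lemma 3.2 has the form of Jarzynski's identity [15], and its use in Section 4 follows the dissipation–lag inequality of [16]. To our knowledge, the resulting guarantee for arbitrary learners and its tightness are new.

## 2 Framework

The MDP has $S$ states, $A$ actions, a known initial distribution $p_0$ and unknown transition probabilities $P^\star$. The rewards $r_{s,a,s'}\ge 0$ are known. They are scaled so that the total (discounted) reward of any sequence of transitions is at most $1$.

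For a path $\tau=(s_0,a_0,\dots,a_{k-1},s_k)$ with $k\ge1$, write
$$
\pi(\tau)=p_0(s_0)\prod_{h<k}\pi(a_h\mid s_h),\qquad p(\tau)=\prod_{h<k}p^\star_{s_h,a_h,s_{h+1}}.
$$
The return is
$$
\rho(\pi)=\sum_{\tau}\pi(\tau)\,G(\tau)\,p(\tau)\in[0,1]. \tag{1}
$$
In a discounted MDP, the sum is over all finite paths and $G(\tau)=\gamma^{k-1}r_{s_{k-1},a_{k-1},s_k}$. In a *layered* MDP, every episode passes through $H$ disjoint layers of states and then terminates. There we sum over complete episodes, and $G$ is the total reward.

A *mixture* draws one policy at the start and follows it. Equation (1) covers mixtures, with $\pi(\tau)$ averaged.

**Data.** A dataset is a vector $x$ of counts indexed by transitions $i=(s,a,s')$. For a pair $u=(s,a)$, let $N_u(x)$ be its total count. Fix known numbers $\nu_u>0$ and caps $n_u\in\{0,1,\dots,\infty\}$. The observed dataset $X$ has independent entries
$$
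X_{u,s'}\sim\mathrm{Poisson}(\nu_u\,p^\star_{u,s'}),
$$
conditioned on $N_u(X)\le n_u$ for all $u$. We call its law $\mu$.

This includes the setting of [3], in which $u$ has a fixed number $n_u$ of independent samples. Draw a Poisson$(\nu_u)$ variable conditioned to be at most $n_u$, and keep that many samples.

We identify a path with its vector of transition counts. For any count vector $\omega$, let $p(\omega)=\prod_i(p_i^\star)^{\omega_i}$ and
$$
c_\omega(x)=\prod_{i=(u,s')}\frac{x_i(x_i-1)\cdots(x_i-\omega_i+1)}{\nu_u^{\omega_i}}.
$$
The Poisson mass function gives
$$
\mu(x+\omega)\,c_\omega(x+\omega)\le p(\omega)\,\mu(x), \tag{2}
$$
with equality when $x+\omega$ respects the caps. Without caps, this is the Mecke formula
$$
\mathbb E[c_\omega(X)F(X)]=p(\omega)\,\mathbb E[F(X+\omega)]. \tag{3}
$$

**Learner.** A learner is any map $x\mapsto\pi_x$ from datasets to policies or mixtures. It may, for example, be the weighted RMDP of [3], including the computation of its weights. We abbreviate the true return $\rho(\pi_x)$ as $\rho(x)$.

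**Research Objective.** We seek a policy $\hat\pi$ and a number $\hat\rho$, as large as possible, such that
$$
\mathbb P[\rho(\hat\pi)\ge\hat\rho]\ge1-\delta\quad\text{for every }P^\star. \tag{4}
$$
This is the frequentist percentile criterion of [4]. Unlike [3], we do not require the ambiguity set to contain $P^\star$. Throughout, $\delta\in(0,1)$ and $L=\log(1/\delta)$.

## 3 Value-Function Driven Deletions

In this section, we construct the ambiguity set and prove that it yields a valid guarantee.

We weight each path that can be assembled from the data by its contribution to the return of the policy trained *without* it:
$$
w(x,\tau)=\pi_{x-\tau}(\tau)\,G(\tau)\,c_\tau(x),\qquad U(x)=\sum_\tau w(x,\tau).
$$
Here $w(x,\tau)=0$ unless $\tau\le x$ entrywise, so the sum is finite. We call $U$ the *leave-one-out estimate*. Without caps, (3) gives $\mathbb EU(X)=\mathbb E\rho(X)$.

The weights need not be computed exactly. Let $\hat w(x,\cdot)\ge0$ be any unbiased estimate of $w(x,\cdot)$, generated with fresh randomness for each $x$, and let $\hat U(x)=\sum_\tau\hat w(x,\tau)$. The choice $\hat w=w$ is allowed.

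> **Algorithm 1: Value-driven deletion**
>
> **Input:** data $X$, a learner, a confidence parameter $\delta$, a duration $T>0$.
>
> 1. Start at time $0$ from $X_0=X$.
> 2. At the current dataset $x$, compute $\hat w(x,\cdot)$. Wait for an exponential time of rate $\hat U(x)$, which is infinite if $\hat U(x)=0$.
> 3. Choose $\tau$ with probability $\hat w(x,\tau)/\hat U(x)$ and move to $x-\tau$.
> 4. Repeat steps 2–3 until time $T$. Let $X_t$ be the dataset at time $t$.
>
> **Output:** the mixture $\hat\pi$ of the policies $\pi_{X_t}$, with $t$ uniform on $[0,T]$, and
> $$\hat\rho=\frac1T\int_0^T\hat U(X_t)\,dt-\frac LT .$$

The visited datasets play the role of the ambiguity set. To see its shape, consider a fixed policy in a layered MDP whose reward depends only on the terminal state. Then $U(x)$ is the return computed with transition weights $x_{u,s'}/\nu_u$. Each recorded transition $(u,s')$ is deleted at rate $d(u)v(s')/\nu_u$, where $d$ and $v$ are the occupancy and the value function under those weights. The adversary thus removes mass where it is most valuable, in the spirit of [3].

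**Theorem 3.1 (Validity).** *In the setting of Section 2, Algorithm 1 satisfies (4) for every learner and every fixed $T>0$. The expected number of deleted paths is at most $T$.*

The proof rests on one inequality. Define
$$
Z_t=\rho(X_t)-\hat U(X_t),\qquad J_t=\int_0^tZ_{t'}\,dt'.
$$

**Lemma 3.2.** *For every $t\ge0$ and every measurable $F\ge0$,*
$$
\mathbb E\big[e^{-J_t}F(X_t,Z_t)\big]\le\mathbb E\big[F(X_0,Z_0)\big].
$$

*Proof.* By monotone convergence, we may take $F$ bounded and restrict both expectations to $X_0\in\Omega$, where $\Omega$ is the finite set of datasets with total count at most a given integer. The process never leaves $\Omega$.

Generate the estimates $\hat w(x,\cdot)$ in advance, independently for all $x\in\Omega$. Consider a run that deletes $\tau_0,\dots,\tau_{k-1}$ and visits $x_0,\dots,x_k$ for durations $t_0,\dots,t_k$ that sum to $t$. Given the estimates and $X_0=x_0$, its density is
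$$
\prod_{j<k}\hat w(x_j,\tau_j)\cdot\exp\Big(-\sum_{j\le k}t_j\hat U(x_j)\Big).
$$
Multiplying by $e^{-J_t}$ replaces $\hat U(x_j)$ by $\rho(x_j)$ in the exponent.

The datasets $x_j$ are distinct. Averaging over the estimates therefore replaces each $\hat w$ by $w$, and replaces $F$ by
$$
f(x_k)=\mathbb EF\big(x_k,\rho(x_k)-\hat U(x_k)\big).
$$
Summing over runs and integrating over durations gives the expansion of a matrix exponential around its diagonal. The left side of the lemma thus equals $\mu^{\mathsf T}e^{tB}f$, where
$$
B(x,x)=-\rho(x),\qquad B(x,x')=\sum_{\tau:\,x-\tau=x'}w(x,\tau)\quad(x'\ne x).
$$
By (2) and (1), for each $x\in\Omega$,
$$
(\mu^{\mathsf T}B)(x)=\sum_{\tau:\,x+\tau\in\Omega}\mu(x+\tau)\,c_\tau(x+\tau)\,\pi_x(\tau)G(\tau)-\mu(x)\rho(x)\le0.
$$
The off-diagonal entries of $B$ are nonnegative, so $e^{tB}f\ge0$. Hence $\mu^{\mathsf T}e^{tB}f$ is nonincreasing in $t$. Its value at $t=0$ is the right side of the lemma. ∎

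*Proof of Theorem 3.1.* We have $\rho(\hat\pi)-\hat\rho=(J_T+L)/T$. Lemma 3.2 with $F=1$ gives $\mathbb Ee^{-J_T}\le1$. Markov's inequality then gives $\mathbb P[J_T<-L]\le\delta$.

Jensen's inequality gives $\mathbb EJ_T\ge0$. The expected number of deletions is therefore
$$
\mathbb E\int_0^T\hat U(X_t)\,dt\le\mathbb E\int_0^T\rho(X_t)\,dt\le T.\qquad∎
$$

### 3.1 Computing the Weights

There may be exponentially many paths, but unbiased weights can be sampled. Draw $M$ paths from any distribution $q_x$ that is positive wherever $w(x,\cdot)$ is. Each draw $\tau$ adds $w(x,\tau)/(Mq_x(\tau))$ to $\hat w(x,\tau)$ and costs one call to the learner.

In a layered MDP with $\pi_x>0$, we use the following choice of $q_x$. Simulate $\pi_x$ with transition probabilities $x_{u,s'}/N_u(x)$. A simulation that reaches a pair with no samples contributes zero.

Sampling error can weaken the guarantee, but Theorem 3.1 holds for every $M\ge1$.

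## 4 Size of Ambiguity Sets

The duration $T$ determines the size of the set. A longer run reduces the term $L/T$, but it also biases the remaining data against the learner. In this section, we bound that bias using only the error of the leave-one-out estimate on the *original* data.

Fix a benchmark $b\in[0,1]$ and define
$$
D=\max\{b,\rho(X)\}-\hat U(X),\qquad \mathrm{gap}=\max\{b,\rho(\hat\pi)\}-\hat\rho .
$$
For $b=0$, these are the leave-one-out error and the slack of the guarantee. Taking $b$ to be a return that the learner typically achieves also accounts for any performance lost through deletions.

Let $\Lambda(\lambda)=\log\mathbb Ee^{\lambda D}$. It is finite for $\lambda>0$ because $D\le1$.

**Theorem 4.1 (Tightness).** *In the setting of Section 2, the following hold for every learner.*

*(a) Suppose $\varepsilon>0$ and $\varepsilon\ge\inf_{\lambda>0}(\Lambda(\lambda)+L)/\lambda$. Then $T=L/\varepsilon$ gives*
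$$\mathbb E[\mathrm{gap}]\le2\varepsilon .$$

*(b) Suppose $v>0$ and $\Lambda(\lambda)\le v\lambda^2/2$ for all $\lambda>0$. Then $T=\sqrt{2L/v}$ gives*
$$\mathbb E[\mathrm{gap}]\le\sqrt{2vL}.$$

*(c) For every $T>0$,*
$$\mathbb P\Big[\mathrm{gap}>\frac{1+L}{T}\Big]\le e\,T\,\mathbb E[D_+].$$

Part (b) gives exactly the Chernoff width for a Gaussian error of known variance $v$. If its hypothesis fails, the guarantee remains valid. Part (c) needs only a first moment.

*Proof.* Let $D_t=\max\{b,\rho(X_t)\}-\hat U(X_t)$ and $R_t=\int_0^tD_{t'}\,dt'$. Convexity of the maximum gives
$$
\mathrm{gap}\le(R_T+L)/T .
$$
The variable $D_t$ is a function of $(X_t,Z_t)$, and $D_t\ge Z_t$. Lemma 3.2 therefore gives
$$
\mathbb E[e^{-R_t}\phi(D_t)]\le\mathbb E\phi(D)\qquad\text{for all }\phi\ge0. \tag{5}
$$

Take $\phi=1$. Since $\int_0^T|D_t|\,dt\le2T-R_T\le 2T+e^{-R_T}$, the function $K(t)=\mathbb ER_t$ is absolutely continuous, with $K'(t)=\mathbb ED_t$ almost everywhere. Jensen's inequality gives $K\ge0$.

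Now take $\phi(z)=e^{\lambda z}$ and apply Jensen's inequality again:
$$
K'(t)\le\inf_{\lambda>0}\frac{\Lambda(\lambda)+K(t)}{\lambda}. \tag{6}
$$

(a) By (6), $K'\le\varepsilon$ as long as $K\le L$. Since $K(0)=0$, it follows that $K(L/\varepsilon)\le L$. Thus $\mathbb E[\mathrm{gap}]\le2L/T=2\varepsilon$.

(b) By (6), $K'\le\sqrt{2vK}$. For every $a>0$, the derivative of $\sqrt{K+a}$ is then at most $\sqrt{v/2}$. Letting $a\to0$ gives $K(T)\le vT^2/2$. Thus $\mathbb E[\mathrm{gap}]\le vT/2+L/T=\sqrt{2vL}$.

(c) Let $R_t^+=\int_0^t(D_{t'})_+\,dt'$, so that $R_t^+\ge R_t$. On the event $R_t^+\le1$ we have $e^{1-R_t}\ge1$. By (5),
$$
\mathbb P[R_T>1]\le\mathbb E\min\{1,R_T^+\}=\int_0^T\mathbb E\big[\mathbf 1\{R_t^+\le1\}(D_t)_+\big]\,dt\le eT\,\mathbb E[D_+].\qquad∎
$$

**Choosing the duration.** The best $T$ need not be known in advance. Run the process once and compute the output at $T=2^j$ with confidence parameter $\delta/((j+1)(j+2))$, for $j=0,1,\dots$ up to any limit. These parameters sum to at most $\delta$, so the largest guarantee is valid for its corresponding mixture. At duration $2^j$, this adds at most $2\log(j+2)$ to $L$.

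**Unstable learners.** The leave-one-out estimate can be inaccurate for an erratic learner. Subsampling reduces its error to at most that of a test set.

Put each recorded transition into a test set independently with probability $\kappa\in(0,1)$. Let $Z^{\mathrm{test}}$ be the error of the held-out estimate:
$$
Z^{\mathrm{test}}=\rho(X^{\mathrm{train}})-\sum_\tau\pi_{X^{\mathrm{train}}}(\tau)\,G(\tau)\,\kappa^{-|\tau|}c_\tau(X^{\mathrm{test}}).
$$
The *subsampled learner* returns the mixture of $\pi_{X^{\mathrm{train}}}$ over this random split.

**Proposition 4.2.** *With exact weights, the leave-one-out error $Z_0$ of the subsampled learner satisfies $\mathbb E\phi(Z_0)\le\mathbb E\phi(Z^{\mathrm{test}})$ for every convex $\phi\ge0$.*

*Proof.* The numerator of $c_\tau(x)$ counts the ways to realize $\tau$ with distinct recorded transitions. Each realization lies in the test set with probability $\kappa^{|\tau|}$. Given that event, the training set is a subsample of $x-\tau$. Hence $Z_0=\mathbb E[Z^{\mathrm{test}}\mid X]$, and Jensen's inequality applies. ∎

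### 4.1 Soft Value Iteration

We now make the bound explicit for a standard learner. Consider a layered MDP with $\nu_u=\nu$ for all pairs. For a temperature $\eta>0$, define
$$
\hat p_{u,s'}=\frac{x_{u,s'}}{\max\{\nu,N_u(x)\}},\qquad Q(u)=\sum_{s'}\hat p_{u,s'}\big(r_{u,s'}+V(s')\big),
$$
$$
V(s)=\eta\log\Big(\frac1A\sum_ae^{Q(s,a)/\eta}\Big),\qquad \pi_x(a\mid s)=\frac1A\,e^{(Q(s,a)-V(s))/\eta},
$$
with $V=0$ at terminal states. Let $d_x(u)$ be the true probability that $\pi_x$ visits $u$, and set
$$
\sigma^2=\frac1\nu\,\mathbb E\sum_ud_X(u)^2 .
$$

**Theorem 4.3.** *Consider any layered MDP with uncapped Poisson data, $\nu\ge H$ and $\eta\ge2\sqrt{H^3/\nu}$. Use the sampled weights of Section 3.1 with $M=\lceil SA\nu\rceil$. Then*
$$\mathbb EZ_0^2\le(13\sigma)^2 .$$
*Moreover, let $\alpha\in(0,1)$ and let $b$ satisfy $\mathbb E(b-\rho(X))_+\le\sigma$. With $T=\alpha/(21\sigma)$,*
$$
\mathrm{gap}\le\frac{21\,\sigma\,(1+L)}{\alpha}\qquad\text{with probability at least }1-\alpha .
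$$
*Algorithm 1 solves at most $(M+1)(\|X\|_1+1)$ soft MDPs.*

The proof is in the appendix.

Suppose that no state is visited with probability above $C/S$. Then $\sigma^2\le CH/(S\nu)$. The slack thus *decreases* as the samples spread over more states, whereas the radii in [3] increase with $S$.

For $n$ fixed samples per pair, take $\nu=n-\sqrt{2n\log(SA/\alpha)}$, provided this is at least $H$. Since $\mathbb P[\mathrm{Poisson}(\nu)>n]\le e^{-(n-\nu)^2/(2n)}$, the capped and uncapped laws are within total variation $\alpha$. The bound on the gap then holds with probability $1-2\alpha$, with $\sigma$ and $b$ defined under the uncapped law. Validity remains exact.

## 5 Analytical Evaluation

In this section, we compare the methods on a problem with many states and few samples per state.

There are $S$ equally likely initial states, two actions and two terminal outcomes. A win pays $1$ and a loss pays $0$. In every initial state, action 1 wins with probability $1/2$ and action 2 never wins. The data are uncapped, with $\nu=2$, so there are about $N=4S$ samples.

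The learner chooses the action with more recorded wins and splits ties evenly. Its expected return is
$$
b=\tfrac12-\tfrac1{4e}\approx0.408 .
$$
A *held-out method* splits the data as in Section 4, for any $\kappa$, and trains the learner on the training set. It then reports a bound that is valid for every $P^\star$, conditionally on the training set.

**Theorem 5.1.** *In this problem, let $\delta\le0.1$.*

*(i) With exact weights and $T=\sqrt S/14$, Algorithm 1 gives $\hat\rho\ge b-14(1+L)/\sqrt S$ with probability at least $0.9$.*

*(ii) Every method satisfying (4) gives $\hat\rho\le(1-0.1/\sqrt S)\,\rho(\hat\pi)$ with probability at least $0.8$.*

*(iii) Every held-out method gives $\hat\rho\le b-S^{-1/3}/40+0.4/\sqrt S$ with probability at least $0.7$.*

*(iv) Consider an RMDP whose set for each pair is a function of that pair's counts and has coverage at least $1-\delta/(2S)$. For all large $S$, its expected robust return is at most $0.14$, whatever the shapes of the sets.*

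*Proof.* (i) Let $x_s\sim\mathrm{Poisson}(1)$ be the number of recorded wins at $s$. Then
$$
\rho(X)=\frac1S\sum_s\Big(\frac12-\frac14\mathbf 1\{x_s=0\}\Big),\qquad
U(X)=\frac1S\sum_s\Big(\frac{x_s}2-\frac14\mathbf 1\{x_s=1\}\Big).
$$
Both have mean $b$. The standard deviations of $\rho(X)$ and $Z_0$ are at most $1/(8\sqrt S)$ and $3/(4\sqrt S)$, respectively. The positive part of a centered variable has mean at most half its standard deviation. Hence
$$
\mathbb ED_+\le\mathbb E(Z_0)_++\mathbb E(b-\rho(X))_+\le\frac1{2\sqrt S},
$$
and Theorem 4.1(c) applies.

(ii) Change the winning probability of action 1 to $(1-\theta)/2$ in every state. This multiplies every return by $1-\theta$. The relative entropy of the new data law with respect to the old one is at most $2S\theta^2$. For $\theta=0.1/\sqrt S$, Pinsker's inequality bounds their total variation by $0.1$. Validity in the changed problem proves the claim.

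(iii) Apply the same argument to the test set, with $\theta=0.1\min\{1,(\kappa S)^{-1/2}\}$. Since $\rho(X^{\mathrm{train}})\ge1/4$, with probability at least $0.8$,
$$
\hat\rho\le\rho(X^{\mathrm{train}})-\theta/4 .
$$
The mean of $\rho(X^{\mathrm{train}})$ is $\frac12-\frac14e^{\kappa-1}\le b-\kappa/(4e)$. By Chebyshev's inequality, it exceeds its mean by $0.4/\sqrt S$ with probability at most $0.1$. Finally, $\kappa/(4e)+\theta/4\ge S^{-1/3}/40$, whether $\kappa\ge S^{-1/3}$ or $\kappa<S^{-1/3}$.

(iv) Suppose a pair has winning probability $0.1$. Each count outcome with at most five samples then has probability bounded below by a positive constant. For large $S$, coverage forces the set to contain the winning probability $0.1$ on every such outcome.

The robust value of a state is therefore at most $0.1$ unless one of its two pairs has more than five samples. That event has probability below $0.034$. ∎

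## 6 Conclusion

Value-driven weights can be computed from the same data that they certify. When leave-one-out values are used as deletion rates, the resulting guarantee is valid for every learner. Its tightness is governed by the actual accuracy of the leave-one-out estimate.

The results have limits. They certify a mixture rather than the single policy trained on all the data, and they do not cover adaptively collected trajectories. We prove an explicit polynomial-time rate only for soft value iteration in layered MDPs. That rate does not adapt to the variance of the value function, and we do not claim that its dependence on the horizon is optimal.

## Appendix: Proof of Theorem 4.3

Call a count vector *thin* if it contains at most one transition from each layer. Episodes are thin. We write $u\in\omega$ if $\omega$ contains a transition from the pair $u$. Set
$$
\theta=\frac{2H^2}{\eta\nu}\le\sqrt{H/\nu}\le1 .
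$$

**Step 1: Uniform sensitivity.** For $z\in[0,1]^S$, adding one sample at $u$ changes $\hat p_u^{\mathsf T}z$ by at most $1/\nu$. Indeed, if $N_u+1\le\nu$, only the numerator changes. Otherwise, the change is at most $1/(N_u+1)$ in absolute value. The scaling of the rewards also gives $r_{u,s'}+V(s')\in[0,1]$.

Compare the datasets $x$ and $x+\omega$, with $\omega$ thin. Let $\Delta(u)$ and $\Delta(s)$ be the absolute changes in $Q(u)$ and $V(s)$. With $\hat p$ computed from $x$,
$$
\Delta(u)\le\frac{\mathbf 1\{u\in\omega\}}\nu+\sum_{s'}\hat p_{u,s'}\Delta(s'),\qquad\Delta(s)\le\max_a\Delta(s,a). \tag{7}
$$
All these changes are thus at most $H/\nu$. Each $\log\pi(a\mid s)$ changes by at most
$$
\frac{\Delta(s,a)+\Delta(s)}{\eta}\le\frac\theta H .
$$
Consequently, for every complete or partial episode $\zeta$,
$$
e^{-\theta}\pi_x(\zeta)\le\pi_{x+\omega}(\zeta)\le e^{\theta}\pi_x(\zeta). \tag{8}
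$$

**Step 2: Average sensitivity.** The change in $V(s)$ lies between the averages of the changes in $Q(s,\cdot)$ under the old and new policies, by convexity of log-sum-exp. Hence
$$
\Delta(s)\le e^{1/H}\sum_a\pi_x(a\mid s)\Delta(s,a).
$$
Unrolling (7) shows that $\Delta(u)$ is at most $e/\nu$ times the expected number of visits to pairs of $\omega$, starting from $u$ under $\pi_x$ and $\hat p$.

For $u$ in layer $h$ or later, let $d_x^h(u)$ be the probability that $\pi_x$ visits $u$ when transitions follow $P^\star$ before layer $h$ and $\hat p$ from layer $h$ on. Set $d^h_x(u)=0$ for earlier pairs.

Given $X$, draw two independent episodes $\tau,\tau'$ from $\pi_X$ and $P^\star$. Define
$$
\ell=\log\frac{\pi_{X+\tau'}(\tau)}{\pi_X(\tau)},\qquad \ell'=\log\frac{\pi_{X+\tau}(\tau')}{\pi_X(\tau')}.
$$
Take $\omega=\tau'$ and sum the changes in the log-probabilities along $\tau$. This gives
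$$
\mathbb E\big[|\ell|\;\big|\;X\big]\le\frac{e(1+e)}{\eta\nu}\sum_{h=1}^H\sum_ud_X^h(u)\,d_X(u).
$$

Since $\hat p_{u,s'}\le x_{u,s'}/\nu$,
$$
d_x^h(u)\le\sum_\zeta\pi_x(\zeta)\,p(\zeta-\omega_\zeta)\,c_{\omega_\zeta}(x).
$$
Here $\zeta$ ranges over partial episodes that end with the pair $u$, and $\omega_\zeta$ consists of its transitions from layer $h$ on. Apply (3) to each term, and then apply (8) to both $\pi_X(\zeta)$ and $d_X(u)$. We obtain
$$
\mathbb E[d_X^h(u)d_X(u)]\le e^2\,\mathbb E[d_X(u)^2].
$$
As $|\ell|\le\theta$, it follows that
$$
\mathbb E\ell^2\le\frac{2e^3(1+e)H^3}{\eta^2\nu}\,\sigma^2\le38\,\sigma^2. \tag{9}
$$

**Step 3: Error of the exact estimate.** The identity $x^2=x(x-1)+x$ gives, for any two episodes,
$$
c_\tau c_{\tau'}=\sum_{\omega\subseteq\tau\cap\tau'}\nu^{-|\omega|}c_{\tau+\tau'-\omega}.
$$
By (3),
$$
\mathbb EU(X)^2=\sum_{\tau,\tau'}G(\tau)G(\tau')\sum_{\omega\subseteq\tau\cap\tau'}\frac{p(\tau+\tau'-\omega)}{\nu^{|\omega|}}\,
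\mathbb E\big[\pi_{X+\tau'-\omega}(\tau)\,\pi_{X+\tau-\omega}(\tau')\big].
$$
Let $O$ be the contribution of the terms with $\omega\ne\emptyset$. In the notation of Step 2, with $G=G(\tau)$ and $G'=G(\tau')$, the remaining terms sum to $\mathbb E[GG'e^{\ell+\ell'}]$. Similarly,
$$
\mathbb E[U(X)\rho(X)]=\mathbb E[GG'e^{\ell}]=\mathbb E[GG'e^{\ell'}],\qquad\mathbb E\rho(X)^2=\mathbb E[GG'].
$$
Using $|\ell|,|\ell'|\le1$ and the Cauchy–Schwarz inequality,
$$
\mathbb E\big(U(X)-\rho(X)\big)^2=\mathbb E\big[GG'(e^\ell-1)(e^{\ell'}-1)\big]+O\le(e-1)^2\,\mathbb E\ell^2+O. \tag{10}
$$

To bound $O$, drop $GG'\le1$ and use (8) to replace both policies by $\pi_X$, at the cost of a factor $e^2$. Group the terms by the set $I$ of layers that $\omega$ occupies.

Apart from the factor $\nu^{-|I|}$, the sum for $I$ is the survival probability in the following experiment. Two episodes run independently, except in the layers of $I$. In those layers, they survive only if they occupy the same pair, and they then share one transition.

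Survival requires a match in layer $h=\min I$, which has probability $\sum_{u\text{ in layer }h}d_X(u)^2$. Moreover,
$$
\sum_{I:\,\min I=h}\nu^{-|I|}\le\frac{(1+1/\nu)^H}{\nu}\le\frac e\nu .
$$
Hence $O\le e^3\sigma^2$.

**Step 4: Sampling error.** By (8),
$$
\frac{w(x,\tau)}{q_x(\tau)}\le e\prod_{u\in\tau}\frac{N_u(x)}\nu .
$$
By (3), the second moment of this ratio for one draw, averaged over $X$, is at most
$$
e\sum_\tau p(\tau)\,\mathbb E\Big[\pi_X(\tau)\prod_{u\in\tau}\frac{N_u(X)+1}\nu\Big].
$$
Expand the product over subsets $I$ of the pairs of $\tau$. For each $I$,
$$
\prod_{u\in I}\frac{N_u}{\nu}=\sum_\omega c_\omega,
$$
where $\omega$ picks one transition from each pair in $I$. These vectors are thin and satisfy $\sum_\omega p(\omega)=1$. By (3) and (8), the second moment is therefore at most $e^2(1+1/\nu)^H\le e^3$.

The first layer alone gives $\sigma^2\ge1/(SA\nu)\ge1/M$. Thus
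$$
\mathbb E\big(\hat U(X)-U(X)\big)^2\le e^3\sigma^2 .
$$

**Step 5: Conclusion.** The sampling error has mean zero given $X$. Combining Step 4 with (9) and (10),
$$
\mathbb EZ_0^2\le\big(38(e-1)^2+2e^3\big)\sigma^2\le(13\sigma)^2 .
$$
Since $\mathbb EZ_0=0$, we have $\mathbb E(Z_0)_+\le6.5\sigma$, and so $\mathbb ED_+\le7.5\sigma$. Theorem 4.1(c) with $T=\alpha/(21\sigma)$ gives the bound on the gap, because $7.5e<21$.

The process visits at most $\|X\|_1+1$ datasets, and each requires at most $M+1$ calls to the learner. ∎
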